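# In-context classification: A short proof of the logit law for linear attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rysmakhanov, Letey, Lu, Zavatone-Veth and Pehlevan predicted the limiting test logit of a reduced linear-attention classifier, trained on $n\propto d^2$ prompts of length $\ell\propto d$. Their cavity derivation rests on several unproved approximations. We give a complete proof by a simpler route, which uses only expected values of minima. The features are, up to a negligible error, products of two independent Gaussian vectors, so conditioning on one factor reduces the problem to a comparison of Gaussian covariances. The argument needs no leave-one-out estimator, inverse Hessian or central limit theorem. It treats the ridge and ridgeless cases together, and it proves the concentration of the order parameters that the original statement assumes.

## 1 Introduction

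In-context learning lets a trained sequence model solve a new task from the examples in its prompt. For linear regression, a reduced form of linear attention makes this ability exactly solvable in high dimensions (Lu et al., 2025). Rysmakhanov et al. (2026) carried the programme over to binary classification. Their main theorem, Result 3 of their paper, describes the test logit as a multiple of the teacher logit plus independent Gaussian noise. They derive it by a cavity calculation that they identify as heuristic, and we know of no earlier complete proof.

For Gaussian features, the corresponding theory of logistic regression is well established (Candès and Sur, 2018; Sur and Candès, 2019). One route to it is the inequality of Gordon (1985) combined with convex duality (Stojnic, 2013; Thrampoulidis et al., 2015; Salehi et al., 2019). The limiting equations can then be studied through a convex problem over random variables (Montanari et al., 2019; Bellec and Koriyama, 2023; Koriyama and Bellec, 2025). We borrow both devices.

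Attention features, however, are rank-one matrices, and their projections on low-rank directions are far from Gaussian. They satisfy neither the sub-Gaussian hypothesis of Montanari and Saeed (2022) nor the Poincaré hypothesis of Zhang et al. (2026). For related quadratic features, Bandeira and Maillard (2023) proved universality under a spectral bound, and Wen et al. (2025) showed how to retain a small non-Gaussian component.

The closest argument to ours is that of Misiakiewicz and Wen (2026) for ellipsoid fitting. They split a matrix into a low-rank part and a diffuse part, Gaussianise only the latter, and apply Gordon's inequality. We follow that plan. Our interpolation is the smooth-maximum calculation of Chatterjee (2005), and we choose the split by the pigeonhole argument used in spectral regularity lemmas (Szegedy, 2011).

Here we show that three observations make the plan short for in-context classification.

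- The loss is Lipschitz, so features need only be compared in mean absolute value over the prompts. Second moments control such averages uniformly in the weights.
- Given the contexts, the logits form a Gaussian process. The same second-moment bound compares its covariance with that of a Gaussian design.
- The low-rank part of the weights acts as independent noise. By Jensen's inequality it can only raise the loss, and so the optimiser discards it.

## 2 Data and model setup

**Data generation.** Fix $\beta>0$ and let $\sigma(t)=(1+e^{-t})^{-1}$. A prompt has a task $w$, uniform on the unit sphere of $\mathbb R^d$, and independent inputs $x_1,\dots,x_\ell,x_{\rm q}\sim\mathcal N(0,I_d)$. Given these, the labels $y_1,\dots,y_\ell,y_{\rm q}$ are independent, and an input $x$ receives a $\operatorname{Bernoulli}(\sigma(\beta w^\top x))$ label.

**Model and estimator.** The weights $\Gamma=[A\;\,a]\in\mathbb R^{d\times(d+1)}$ produce the logit
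$$
r_\Gamma=x_{\rm q}^\top(Av+ca),\qquad v=\frac d\ell\sum_{i=1}^\ell y_ix_i,\qquad c=\frac1\ell\sum_{i=1}^\ell y_i. \tag{1}
$$
Take $n$ independent prompts, with logits $r_{\Gamma,\mu}$ and query labels $y_{{\rm q},\mu}$. For $\lambda\ge0$, the estimator $\widehat\Gamma=[A^*\;\,a^*]$ minimises
$$
\mathcal L(\Gamma)=\frac1n\sum_{\mu=1}^n\big[L(r_{\Gamma,\mu})-y_{{\rm q},\mu}r_{\Gamma,\mu}\big]+\frac{\lambda d}2\|\Gamma\|^2,\qquad L(t)=\log(1+e^t). \tag{2}
$$
An unmarked norm is Euclidean or Frobenius. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $t_\pm=\max(\pm t,0)$.

**Asymptotic assumptions.** As $d\to\infty$, the ratios $n/d^2$ and $\ell/d$ tend to $\tau$ and $\alpha_{\rm train}$. Test prompts have length $\ell_{\rm test}$, with $\ell_{\rm test}/d\to\alpha_{\rm test}$. All three limits lie in $(0,\infty)$.

## 3 High-dimensional characterisation

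The quantities to be determined are
$$
\widehat a_1=\operatorname{tr}A^*,\qquad \widehat a_2=d\|A^*\|^2,\qquad \widehat a_0=\|a^*\|^2 .
$$

### 3.1 Order parameters

Let $G_{\rm q},G_{\rm tr},G_\perp$ be independent standard Gaussians and, given them, let $Y\sim\operatorname{Bernoulli}(\sigma(\beta G_{\rm q}))$. Put
$$
\mathcal C_\beta=\mathbb E[G_{\rm q}\sigma(\beta G_{\rm q})],\qquad \Delta=\mathcal C_\beta^2+\frac1{2\alpha_{\rm train}},\qquad U=\frac{\mathcal C_\beta G_{\rm q}+G_{\rm tr}/\sqrt{2\alpha_{\rm train}}}{\sqrt\Delta},\qquad \kappa=\frac\lambda\Delta .
$$
For $a_2\ge a_1^2$ and $s>0$, define $R_s$ and $\chi$ by
$$
R_s+s(\sigma(R_s)-Y)=a_1\sqrt\Delta\,U+\sqrt{(a_2-a_1^2)\Delta}\,G_\perp,\qquad \chi=\mathbb E\frac1{1+s\sigma'(R_s)}. \tag{3}
$$
The self-consistency equations of Rysmakhanov et al. are
$$
\chi-\kappa s=1-\frac1\tau,\qquad a_1=\frac{\sqrt\Delta\,\mathbb E[R_sU]}{\Delta+s\lambda},\qquad a_2=\frac{\mathbb ER_s^2-\Delta(1-\chi)a_1^2-s\lambda a_1^2}{\Delta\chi+s\lambda}. \tag{4}
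$$

We work with a convex potential behind these equations. Let $f(t)=\log(1+e^{-t})$ and $\xi=(2Y-1)U$. Let $g,g'$ be standard Gaussians such that $\xi,g,g'$ are independent. These three variables are orthonormal in $L^2$. For $p=(m,\rho,\nu)$ with $\rho\ge0$, set $X_p=m\xi+\rho g+\nu g'$ and
$$
\psi(p)=\min_{\|W\|_{L^2}\le\rho/\sqrt\tau}\mathbb Ef(X_p+W),\qquad \Psi(p)=\psi(p)+\frac\kappa2\|p\|^2, \tag{5}
$$
where $W$ ranges over functions of $(\xi,g,g')$. The coordinates $m$, $\rho$ and $\nu$ will measure the trace of the weights, their spectrally flat part, and their low-rank part.

> **Result 1: Variational form of the equations.** A pair $(a_1,a_2)$ with $a_2\ge a_1^2$ solves (4) for some $s>0$ if and only if $\big(a_1\sqrt\Delta,\sqrt{(a_2-a_1^2)\Delta},0\big)$ minimises $\Psi$.

> **Result 2: Solution boundary.** Define
> $$\tau_c^{-1}=\inf_{t\in\mathbb R}\mathbb E\big[(G_\perp+tU)_+^2(1-\sigma(\beta G_{\rm q}))+(G_\perp+tU)_-^2\,\sigma(\beta G_{\rm q})\big]. \tag{6}$$
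> If $\lambda>0$ or $\tau>\tau_c$, then $\Psi$ has exactly one minimiser, and it has the form $p_*=(m_*,\rho_*,0)$ with $\rho_*>0$. Otherwise $\Psi$ has no minimiser.

These two statements involve no high-dimensional limit. They are proved in Appendix B.

### 3.2 Test logit and test error

The main theorem is proved in Appendix A.

> **Result 3: Limiting logit distribution.**
>
> **(a)** Suppose that $\lambda>0$ or $\tau>\tau_c$, and let $(a_1,a_2)$ be the unique solution of (4). With probability tending to one, $\mathcal L$ has a minimiser. For any measurable choice $\widehat\Gamma$ of minimiser,
> $$(\widehat a_1,\widehat a_2,\widehat a_0)\to(a_1,a_2,0)\quad\text{in probability.}$$
> For a fresh test prompt, consider the law of $(w^\top x_{\rm q},y_{\rm q},r_{\widehat\Gamma})$ given the training data. It converges in probability, in the Wasserstein-2 distance, to the law of $(G_{\rm q},Y,R)$, where
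> $$R=a_1\mathcal C_\beta G_{\rm q}+\sqrt V\,G_{\rm var},\qquad V=\frac{a_2}{2\alpha_{\rm test}}+(a_2-a_1^2)\mathcal C_\beta^2, \tag{7}$$
> and $G_{\rm var}\sim\mathcal N(0,1)$ is independent of $(G_{\rm q},Y)$.
>
> **(b)** Suppose that $\lambda=0$ and $\tau\le\tau_c$. For every $C<\infty$, the probability that $\mathcal L$ has a minimiser with $\widehat a_2+\widehat a_0\le C$ tends to zero.

The original theorem assumes that the order parameters concentrate at finite values. By part (b), this can happen only in case (a). Result 3 therefore contains the original statement in full.

> **Result 4: Test errors.** In case (a), the test cross-entropy and the classification error converge in probability to
> $$\mathbb E[L(R)-\sigma(\beta G_{\rm q})R]\qquad\text{and}\qquad\mathbb P(\mathbf 1\{R\ge0\}\ne Y).$$

The first limit follows from $|L(r)-yr-L(R)+YR|\le|r-R|+|y-Y||R|$. The second follows because $V>0$, so that $R$ has no atom at zero.

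## 4 Findings

**No response calculation is needed.** The cavity derivation follows the estimator as one prompt is removed. To complete it, one would have to bound the error of a quadratic expansion and the change in the Hessian. One would also need concentration of inverse-Hessian quadratic forms, of their traces, and of the order parameters, even at $\lambda=0$. None of these estimates is an input here. The susceptibility $s$ is simply a multiplier for the constraint in (5).

**One property explains two conclusions.** The cavity derivation assumes self-averaging to make the test logit Gaussian, and uses a separate calculation to obtain $\widehat a_0\to0$. Both follow from a single fact proved below: after the trace is removed and the weights are rescaled, their operator norm tends to zero.

**Conditional Gaussianity shortens the comparison.** For symmetric features $xx^\top$, Misiakiewicz and Wen (2026) use a spectral-edge theorem, exponential concentration, and a union bound over low-rank parts. With two independent factors, one covariance identity, equation (15), compares all low-rank parts at once, and bounds in expectation suffice.

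## 5 Conclusion

The predicted logit law holds whenever its defining equations have a solution, and otherwise the estimator cannot stay bounded. The proof also confirms the predicted existence of a ridgeless optimiser for $\tau>\tau_c$. Below the threshold we prove only the absence of bounded optimisers, and do not claim exact separability. Like the original theorem, ours concerns the reduced model (1).

## References

- A. S. Bandeira and A. Maillard (2023). Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
- P. C. Bellec and T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- E. J. Candès and P. Sur (2018). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. arXiv:1804.09753.
- S. Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
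- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.
- T. Koriyama and P. C. Bellec (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Y. M. Lu, M. Letey, J. A. Zavatone-Veth, A. Maiti and C. Pehlevan (2025). Asymptotic theory of in-context learning by linear attention. *PNAS* 122, e2502599122.
- T. Misiakiewicz and G. G. Wen (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- A. Montanari, F. Ruan, Y. Sohn and J. Yan (2019). The generalization error of max-margin linear classifiers. arXiv:1911.01544.
- A. Montanari and B. Saeed (2022). Universality of empirical risk minimization. *COLT*.
- A. Rysmakhanov, M. Letey, Y. M. Lu, J. A. Zavatone-Veth and C. Pehlevan (2026). In-context classification: Calibration and noise in linear attention with softmax readout. arXiv:2610.17061.
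- F. Salehi, E. Abbasi and B. Hassibi (2019). The impact of regularization on high-dimensional logistic regression. *NeurIPS*.
- M. Stojnic (2013). A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
- P. Sur and E. J. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 14516–14525.
- B. Szegedy (2011). Limits of kernel operators and the spectral regularity lemma. *European J. Combin.* 32, 1156–1167.
- M. Talagrand (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.
- C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz (2025). When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.
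- T. Zhang, C. Louart, M. Tiomoko and Z. Liao (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## A Proof of the logit law

We use the minimax theorem, the bound $\sqrt i+\sqrt j$ on the expected operator norm of an $i\times j$ standard Gaussian matrix, and three classical tools.

*Symmetrisation and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\zeta_\mu$ be i.i.d. integrable vectors in $\mathbb R^D$, and let $\varepsilon_\mu$ be independent random signs. For a bounded set $K$ and a 1-Lipschitz function $\varphi$,
$$
\mathbb E\sup_{\theta\in K}\Big|\frac1n\sum_\mu\varphi(\langle\theta,\zeta_\mu\rangle)-\mathbb E\varphi(\langle\theta,\zeta_1\rangle)\Big|\le\frac4n\,\mathbb E\sup_{\theta\in K}\Big|\Big\langle\theta,\sum_\mu\varepsilon_\mu\zeta_\mu\Big\rangle\Big|. \tag{8}
$$
If $\mathbb E\langle\theta,\zeta_1\rangle^2\le\delta^2\|\theta\|^2$ for all $\theta$, then $\mathbb E\|\sum_\mu\varepsilon_\mu\zeta_\mu\|^2\le nD\delta^2$. Taking $\varphi=|\cdot|$ then gives
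$$
\mathbb E\sup_{\|\theta\|\le1}\frac1n\sum_\mu|\langle\theta,\zeta_\mu\rangle|\le\delta\big(1+4\sqrt{D/n}\big). \tag{9}
$$
We always have $D=O(n)$, so the right side is $O(\delta)$.

*Gaussian interpolation* (Talagrand, 2011, Section 1.3). Let $H,H'$ be independent Gaussian vectors with common mean $\bar H$ and covariances $\Sigma,\Sigma'$. Put $H_t=\bar H+\sqrt t(H-\bar H)+\sqrt{1-t}(H'-\bar H)$. If $\mathcal F$ is smooth with bounded first and second derivatives, then
$$
\mathbb E\mathcal F(H)-\mathbb E\mathcal F(H')=\frac12\int_0^1\sum_{i,j}(\Sigma-\Sigma')_{ij}\,\mathbb E\,\partial_i\partial_j\mathcal F(H_t)\,dt .
$$

*Gordon's inequality* (Gordon, 1985). Let $(Z_{ij})$ and $(Z'_{ij})$ be finite centred Gaussian arrays with $\mathbb EZ_{ij}Z_{kl}\ge\mathbb EZ'_{ij}Z'_{kl}$, and with equality when $i=k$. For any constants $c_{ij}$,
$$
\mathbb E\min_i\max_j(Z_{ij}+c_{ij})\ge\mathbb E\min_i\max_j(Z'_{ij}+c_{ij}).
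$$
Finite approximation extends this to the continuous processes on compact sets used below.

### Step 1. Dual form of the potential

We have $f(t)=\max_{u\in[-1,0]}\{ut-f^*(u)\}$, where the convex conjugate $f^*$ is continuous on $[-1,0]$. For $s>0$, the Moreau envelope
$$
f_s(t)=\min_{t'}\Big\{f(t')+\frac{(t'-t)^2}{2s}\Big\}=\max_{u\in[-1,0]}\Big\{ut-f^*(u)-\frac{su^2}2\Big\}
$$
is convex and 1-Lipschitz, and $f-s/2\le f_s\le f$. The minimum is attained at the solution $P_s(t)$ of $P+sf'(P)=t$. The increment $P_s(t)-t$ lies in $(0,s)$, and it increases strictly and continuously from $0$ to $\infty$ with $s$. We claim that
$$
\psi(p)=\sup_{s>0}\psi_s(p),\qquad \psi_s(p):=\mathbb Ef_s(X_p)-\frac{\rho^2}{2\tau s}. \tag{10}
$$

By the definition of $f_s$, every $W$ allowed in (5) satisfies $\psi_s(p)\le\mathbb Ef(X_p+W)$. If $\rho>0$, there is a unique $s$ for which $W=P_s(X_p)-X_p$ has norm $\rho/\sqrt\tau$. This pair gives equality, so this $W$ is optimal. If $\rho=0$, let $s\to0$. This proves (10).

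As a partial minimum of a jointly convex problem, $\psi$ is convex. It is even in $\nu$, so $\Psi(m,\rho,\nu)\ge\Psi(m,\rho,0)$. Writing $W=\rho W_0$ in (5) shows that $\psi$ is Lipschitz.

### Step 2. Reduction to a bilinear model

Reparameterise $\Gamma$ as $\theta=(m,B)$, where $B=[B_0\;\,b]$ and
$$
m=\sqrt\Delta\operatorname{tr}A,\qquad B_0=\sqrt{d\Delta}\,\Big(A-\frac{\operatorname{tr}A}dI_d\Big),\qquad b=\frac a2 .
$$
The only constraint is $\operatorname{tr}B_0=0$. The ridge term becomes $\frac\kappa2(m^2+\|B_0\|^2)+2\lambda d\|b\|^2$. For large $d$ this is at least $\frac\kappa2\|\theta\|^2$, with equality when $b=0$.

We couple a prompt with three mutually independent objects: the triple $(G_{\rm q},U,Y)$, a vector $x\sim\mathcal N(0,I_d)$, and a vector $z=(z_0,1)$ with $z_0\sim\mathcal N(0,I_d)$. The coupling will satisfy
$$
\mathbb E(w^\top x_{\rm q}-G_{\rm q})^2+\mathbb P(y_{\rm q}\ne Y)+\sup_{\|\theta\|\le1}\mathbb E\big(r_\Gamma-mU-x^\top Bz\big)^2\to0. \tag{11}
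$$

*The context.* By rotational invariance we may generate
$$
v=d\sqrt\Delta\,\eta\,e_1,\qquad w=e_1\cos\phi+e_2\sin\phi,
$$
where $\eta\ge0$, $\phi\in[0,\pi]$, and $(e_1,e_2)$ is a uniform orthonormal pair independent of $(\eta,\phi,c)$. The law of large numbers gives $c\to1/2$ and $w^\top v/d\to\mathcal C_\beta$ in $L^2$. Given $w$ and the labels, the component of $v/d$ orthogonal to $w$ is $\mathcal N(0,\frac c\ell(I_d-ww^\top))$. Its squared norm therefore tends to $1/(2\alpha_{\rm train})$ in $L^1$. Hence $\eta\to1$ in $L^2$, and $\phi\to\phi_*:=\arccos(\mathcal C_\beta/\sqrt\Delta)$ in probability.

*The query.* Draw fresh independent standard Gaussians $U,U'\in\mathbb R$ and $x\in\mathbb R^d$, and set
$$
x_{\rm q}=x+(U-e_1^\top x)e_1+(U'-e_2^\top x)e_2,\qquad G_{\rm q}=U\cos\phi_*+U'\sin\phi_* .
$$
Generate $y_{\rm q}$ and $Y$ by comparing their success probabilities with one common uniform variable. Let $z_0$ have direction $e_1$ and an independent chi-distributed length with $d$ degrees of freedom. All laws and independences are then as required. Since $w^\top x_{\rm q}=U\cos\phi+U'\sin\phi$, the first two terms of (11) tend to zero.

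*The logit.* Substitution in (1) gives
$$
r_\Gamma-mU-x^\top Bz=m(\eta-1)U+(\sqrt d\,\eta-\|z_0\|)\,x_{\rm q}^\top B_0e_1+(2c-1)\,x_{\rm q}^\top b+(x_{\rm q}-x)^\top Bz .
$$
For $\|\theta\|\le1$, the first three terms have second moments at most $\mathbb E(\eta-1)^2$, $\mathbb E(\eta-\|z_0\|/\sqrt d)^2$ and $\mathbb E(2c-1)^2$. These all tend to zero. The last term has second moment $2\sum_{i=1}^2\mathbb E(\|z_0\|e_i^\top B_0e_1+e_i^\top b)^2$. This is $O(1/d)$, because $\operatorname{tr}B_0=0$ and hence
$$
\mathbb E(e_1^\top B_0e_1)^2=\frac{\|B_0\|^2+\operatorname{tr}(B_0^2)}{d(d+2)},\qquad \mathbb E(e_2^\top B_0e_1)^2\le\frac{\|B_0\|^2}{d(d-1)},\qquad\mathbb E(e_i^\top b)^2=\frac{\|b\|^2}d .
$$
This proves (11).

*The risk.* For any square matrix $Q$, Gaussian fourth moments give
$$
\mathbb E\,z^\top Qz=\operatorname{tr}Q,\qquad\operatorname{Var}(z^\top Qz)\le2\|Q\|^2. \tag{12}
$$
In particular $\mathbb E\|Bz\|^4\le3\|B\|^4$, so $mU+x^\top Bz$ has bounded fourth moment for $\|\theta\|\le1$. By (11) and Cauchy–Schwarz,
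$$
(2y_{\rm q}-1)r_\Gamma-(2Y-1)(mU+x^\top Bz)
$$
is therefore a linear form in $\theta$ with second moment $o(1)\|\theta\|^2$.

Now $L(t)-yt=f((2y-1)t)$, and $(2Y-1)x$ is standard Gaussian and independent of $(\xi,z)$. Couple each training prompt as above, and from now on let $x_\mu$ denote its signed vector $(2Y-1)x$. Define
$$
F(m,B)=\frac1n\sum_\mu f(m\xi_\mu+x_\mu^\top Bz_\mu).
$$
Write $\mathcal L_0$ for $\mathcal L$ without its ridge term. Since $f$ is 1-Lipschitz, (9) gives, for each fixed $M$,
$$
\mathbb E\sup_{\|\theta\|\le M}|\mathcal L_0(\theta)-F(\theta)|\to0. \tag{13}
$$

### Step 3. Gaussian equivalent for the flat part

Fix $M$, and fix deterministic sequences $k,\epsilon\ge0$ with $(1+k)\epsilon\to0$ and $k=o(\sqrt d)$. Let $\Omega$ be the set of triples $\omega=(m,S,T)$, with $S,T\in\mathbb R^{d\times(d+1)}$, such that
$$
\|\omega\|\le M,\qquad\|S\|_*\le k,\qquad\|T\|_{\rm op}\le\epsilon .
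$$
Take independent standard Gaussian matrices $\mathbf G_\mu$ and define
$$
H_{\mu\omega}=m\xi_\mu+x_\mu^\top(S+T)z_\mu,\qquad H'_{\mu\omega}=m\xi_\mu+x_\mu^\top Sz_\mu+\langle\mathbf G_\mu,T\rangle .
$$
Write $F(\omega)=F(m,S+T)=\frac1n\sum_\mu f(H_{\mu\omega})$ and $F^{\rm G}(\omega)=\frac1n\sum_\mu f(H'_{\mu\omega})$.

Let $K\subseteq\Omega$ be deterministic, nonempty and compact, and let $h$ be a deterministic function with Lipschitz constant $O(1)$. We claim that
$$
\mathbb E\min_K(F-h)-\mathbb E\min_K(F^{\rm G}-h)\to0. \tag{14}
$$

*Covariances.* Condition on all the $\xi_\mu$ and $z_\mu$. Then $H$ and $H'$ are Gaussian arrays with the same mean, and each has independent rows. In row $\mu$, their covariances differ by
$$
D_\mu(\omega,\omega')=\big(z_\mu^\top Qz_\mu-\operatorname{tr}Q\big)+\langle S,T'\rangle+\langle T,S'\rangle,\qquad Q=T^\top T'+S^\top T'+T^\top S'. \tag{15}
$$
Here $\|Q\|\le3M\epsilon$, and each inner product is at most $k\epsilon$ in absolute value. By (12), we may apply (9) to $\zeta_\mu=z_\mu z_\mu^\top-I$. Thus
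$$
\bar D:=\sup_{\omega,\omega'\in\Omega}\frac1n\sum_\mu|D_\mu(\omega,\omega')|\qquad\text{satisfies}\qquad\mathbb E\bar D=O((1+k)\epsilon)\to0 .
$$

*Interpolation.* By (9), the Lipschitz constants of $F$ and $F^{\rm G}$ have bounded expectations. Replacing $K$ by a $\delta$-net $K_\delta\subseteq K$ therefore changes each expected minimum by $O(\delta)$. The dimension is $O(n)$, so we can take $\log|K_\delta|\le C_\delta n$. For $\gamma>0$, the smooth minimum
$$
\mathcal F(H)=-\frac1{\gamma n}\log\sum_{\omega\in K_\delta}\exp\Big(\gamma nh(\omega)-\gamma\sum_\mu f(H_{\mu\omega})\Big)
$$
is within $C_\delta/\gamma$ of the minimum over $K_\delta$. Let $\pi_\omega$ be the summands, normalised to have total one. Then
$$
n\,\partial_{\mu\omega}\partial_{\mu\omega'}\mathcal F=\mathbf 1_{\omega=\omega'}\,\pi_\omega\big(f''-\gamma f'^2\big)(H_{\mu\omega})+\gamma\,\pi_\omega\pi_{\omega'}f'(H_{\mu\omega})f'(H_{\mu\omega'}).
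$$
In absolute value this is at most $(1+\gamma)\mathbf 1_{\omega=\omega'}\pi_\omega+\gamma\pi_\omega\pi_{\omega'}$. These bounds do not depend on $\mu$, and they sum to $1+2\gamma$ over $(\omega,\omega')$. Gaussian interpolation between conditionally independent copies of $H$ and $H'$ therefore gives
$$
|\mathbb E\mathcal F(H)-\mathbb E\mathcal F(H')|\le(1+\gamma)\,\mathbb E\bar D .
$$
Let $d\to\infty$, then $\gamma\to\infty$, then $\delta\to0$. This proves (14).

### Step 4. Matching lower and upper bounds

Take fresh standard Gaussians $g_0,g_1,\dots,g_n\in\mathbb R$ and $\mathbf G\in\mathbb R^{d\times(d+1)}$. For $u\in[-1,0]^n$, define
$$
\mathcal A(\omega,u)=\frac1n\sum_\mu\big[u_\mu t_\mu-f^*(u_\mu)\big]+\frac{\|u\|}n\langle\mathbf G,T\rangle,\qquad t_\mu=m\xi_\mu+\|T\|g_\mu+x_\mu^\top Sz_\mu .
$$
We compare this with $F^{\rm G}(\omega)=\max_u\frac1n\sum_\mu[u_\mu H'_{\mu\omega}-f^*(u_\mu)]$, conditionally on all the $(\xi_\mu,x_\mu,z_\mu)$. Consider the two processes
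$$
\sum_\mu u_\mu\langle\mathbf G_\mu,T\rangle+g_0\|u\|\|T\|\qquad\text{and}\qquad\|T\|\sum_\mu u_\mu g_\mu+\|u\|\langle\mathbf G,T\rangle .
$$
The covariance of the first minus that of the second is
$$
\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\big(\|T\|\|T'\|-\langle T,T'\rangle\big)\ge0,
$$
and it vanishes if $\omega=\omega'$ or $u=u'$. After division by $n$, the $g_0$ term is at most $M|g_0|/\sqrt n$ in absolute value. Gordon's inequality gives
$$
\mathbb E\min_K(F^{\rm G}-h)\ge\mathbb E\min_K\max_u(\mathcal A-h)-o(1). \tag{16}
$$
If $K$ is convex, the minimax theorem lets us exchange $\min_K$ and $\max_u$ in $\min_KF^{\rm G}$. Gordon's inequality for the negated processes, with $u$ as the outer index, then gives
$$
\mathbb E\min_KF^{\rm G}\le\mathbb E\max_u\min_K\mathcal A+o(1)\le\mathbb E\min_K\max_u\mathcal A+o(1). \tag{17}
$$

*Lower bound.* Let $\nu(S)=\mathbb E\|Sz\|$. This is a norm. Hölder's inequality and $\mathbb E\|Sz\|^4\le3\|S\|^4$ give
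$$
\|S\|/\sqrt3\le\nu(S)\le\|S\| .
$$
Put $p(\omega)=(m,\|T\|,\nu(S))$. We show that
$$
\mathbb E\min_{\omega\in\Omega}\big[F(\omega)-\psi(p(\omega))\big]\ge-o(1). \tag{18}
$$
By (14) and (16), it suffices to prove this with $\max_u\mathcal A$ in place of $F$.

Write $\rho=\|T\|$. We have $\langle\mathbf G,T\rangle\ge-\rho\|\mathbf G\|$ and $\rho\|u\|/\sqrt{\tau n}\le s\|u\|^2/(2n)+\rho^2/(2\tau s)$. Hence, for every $s>0$,
$$
\max_u\mathcal A(\omega,u)\ge\frac1n\sum_\mu f_s(t_\mu)-\frac{\rho^2}{2\tau s}-M\Big|\frac{\|\mathbf G\|}{\sqrt n}-\frac1{\sqrt\tau}\Big| .
$$
The last term tends to zero in $L^1$. Since $t_\mu$ is linear in $(m,\rho,S)$, (8) lets us replace the average by $\mathbb Ef_s(t_1)$, uniformly on $\Omega$, with expected error at most
$$
\frac4n\Big(2M\sqrt n+k\,\mathbb E\Big\|\sum_\mu x_\mu z_\mu^\top\Big\|_{\rm op}\Big)=O\Big(\frac{1+k}{\sqrt d}\Big)\to0 .
$$
Here we used that $\sum_\mu x_\mu z_\mu^\top$ has the law of $\mathbf G(\sum_\mu z_\mu z_\mu^\top)^{1/2}$, so its expected operator norm is $O(\sqrt{dn})$.

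The term $x^\top Sz$ is independent of $(\xi,g)$ and has the law of $\|Sz\|g'$. Jensen's inequality over $z$ therefore gives
$$
\mathbb Ef_s(t_1)\ge\mathbb Ef_s(X_{p(\omega)}).
$$
Thus, for each fixed $s$, we have $\max_u\mathcal A\ge\psi_s(p(\omega))$ on $\Omega$, up to a uniform error that tends to zero in $L^1$. By (10), continuity and compactness, for each $\delta>0$ finitely many values of $s$ give $\max_s\psi_s\ge\psi-\delta$ on $\{\|p\|\le M,\ \rho\ge0\}$. This proves (18).

*Upper bound.* Let $\Psi_M$ be the minimum of $\Psi$ over $\|p\|\le M$. It is attained at a point $p=(m,\rho,0)$. We show that
$$
\mathbb E\min_{\|\theta\|\le M}\mathcal L(\theta)\le\Psi_M+o(1). \tag{19}
$$
Let $\mathcal T$ be the space of matrices $[B_0\;\,0]$ with $\operatorname{tr}B_0=0$. Take $k=0$, $\epsilon=d^{-1/4}$, and the convex set
$$
K=\{(m,0,T):T\in\mathcal T,\ \|T\|\le\rho,\ \|T\|_{\rm op}\le\epsilon\}.
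$$
The ridge term of each corresponding $\theta=(m,T)$ is at most $\frac\kappa2\|p\|^2$. By (13), (14) and (17), it suffices to show that $\mathbb E\min_K\max_u\mathcal A\le\psi(p)+o(1)$.

Let $\bar{\mathbf G}$ be the projection of $\mathbf G$ on $\mathcal T$, and try $T=-\rho\bar{\mathbf G}/\|\bar{\mathbf G}\|$. Its operator norm is $O(d^{-1/2})$ in probability, so it is allowed with probability tending to one. When it is not, use $T=0$. That event contributes $o(1)$ to the expectation, since the value at $T=0$ is independent of $\mathbf G$ and has bounded mean.

For our choice of $T$, the $t_\mu$ are independent copies of $X_p$. Let $W_\mu$ be the corresponding copies of the optimal $W$ from Step 1, and let $\mathbf W=(W_\mu)$. Since $ut-f^*(u)\le f(t+W)-uW$ and $\|u\|\le\sqrt n$,
$$
\max_u\mathcal A\le\frac1n\sum_\mu f(t_\mu+W_\mu)+\frac{\big|\,\|\mathbf W\|-\rho\|\bar{\mathbf G}\|\,\big|}{\sqrt n}.
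$$
The first term is nonnegative and has mean $\psi(p)$. The second tends to zero in $L^1$, because $\|\mathbf W\|/\sqrt n$ and $\rho\|\bar{\mathbf G}\|/\sqrt n$ both tend to $\rho/\sqrt\tau$ in $L^2$. This proves (19).

### Step 5. Convergence of the order parameters

Let $\widehat\theta=(\widehat m,\widehat B)$ be any measurable minimiser of $\mathcal L$ on the ball $\|\theta\|\le M$. Choose integers $J\to\infty$ with $J^J\le d^{1/4}$. For $1\le j\le J$, split the singular value decomposition as
$$
\widehat B=S_j+N_j+T_j ,
$$
where the three parts have their singular values in $(J^{-j},\infty)$, $(J^{-j-1},J^{-j}]$ and $[0,J^{-j-1}]$ respectively. The $N_j$ are mutually orthogonal, so $\sum_j\|N_j\|\le M\sqrt J$.

Let $\Lambda$ be one plus the Lipschitz constant of $F$ in $B$. By (9), $\mathbb E\Lambda=O(1)$. Some deterministic index $j$ therefore satisfies
$$
\mathbb E\big[\Lambda\|N_j\|\big]\le M\,\mathbb E\Lambda/\sqrt J\to0 .
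$$
Fix this index and drop it from the notation. The triple $\widehat\omega=(\widehat m,S,T)$ lies in $\Omega$ for $k=M^2J^j$ and $\epsilon=J^{-j-1}$, and these sequences meet the conditions of Step 3.

Put $\widehat p=p(\widehat\omega)$, and note that $\|\widehat p\|\le\|\widehat\theta\|\le M$. Deleting $N$ changes $F$ by at most $\Lambda\|N\|$. Hence (18), (13) and (19) give
$$
\mathbb E\Psi(\widehat p)\le\mathbb E\mathcal L(\widehat\theta)+o(1)\le\Psi_M+o(1).
$$
Since $\Psi(\widehat p)\ge\Psi_M$ always holds,
$$
\Psi(\widehat p)\to\Psi_M\quad\text{in probability.} \tag{20}
$$

*Case (a).* Take $M>\|p_*\|$. By Result 2 and compactness, (20) forces $\widehat p\to(m_*,\rho_*,0)$ in probability. In particular $\|S\|\le\sqrt3\,\nu(S)\to0$. Together with $\|N\|\to0$ and $\|T\|_{\rm op}\le\epsilon$, this gives
$$
\widehat m\to m_*,\qquad\|\widehat B\|\to\rho_*,\qquad\|\widehat B\|_{\rm op}\to0\qquad\text{in probability.} \tag{21}
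$$
Apply this to a minimiser on the ball of largest norm. With probability tending to one, all minimisers on the ball are then interior points. By convexity they are exactly the global minimisers. So global minimisers exist with probability tending to one, and any measurable choice satisfies (21). Finally,
$$
\widehat a_0=4\|\widehat b\|^2\le4\|\widehat B\|_{\rm op}^2,\qquad\widehat a_1=\frac{\widehat m}{\sqrt\Delta},\qquad\widehat a_2=\frac{\widehat m^2+\|\widehat B\|^2-\|\widehat b\|^2}\Delta .
$$
By Result 1, these converge to $0$, $a_1$ and $a_2$.

*Case (b).* Fix $M_0$. Since $\Psi$ has no minimiser, some $M>M_0$ has $\Psi_M<\Psi_{M_0}$. Let $\widehat\theta$ be the least-norm minimiser on the ball of radius $M$. If a global minimiser has norm at most $M_0$, then so does $\widehat\theta$, and hence $\Psi(\widehat p)\ge\Psi_{M_0}$. By (20), this has probability tending to zero. The squared norm of a minimiser is $\Delta\widehat a_2+\widehat a_0/4$, so part (b) follows.

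### Step 6. The test logit

In case (a), condition on the training data and apply the coupling (11) to the test prompt. We must replace $\alpha_{\rm train}$ by $\alpha_{\rm test}$, and $\Delta$ by $\Delta_{\rm test}=\mathcal C_\beta^2+1/(2\alpha_{\rm test})$. This multiplies $\widehat m$ and $\widehat B_0$ by $\sqrt{\Delta_{\rm test}/\Delta}$. By (21), the new coordinates $(m,B)$ satisfy, in probability,
$$
m\to a_1\sqrt{\Delta_{\rm test}},\qquad\|B\|^2\to(a_2-a_1^2)\Delta_{\rm test}>0,\qquad\|B\|_{\rm op}\to0 .
$$
Write $x^\top Bz=\|Bz\|G_\perp$, where $G_\perp$ is standard Gaussian and independent of $(z,G_{\rm q},U,Y)$. By (12),
$$
\mathbb E\big(\|Bz\|-\|B\|\big)^2\le\frac{\operatorname{Var}(\|Bz\|^2)}{\|B\|^2}\le\frac{2\|B^\top B\|^2}{\|B\|^2}\le2\|B\|_{\rm op}^2 .
$$
Consequently, the conditional $L^2$ distance from $(w^\top x_{\rm q},y_{\rm q},r_{\widehat\Gamma})$ to
$$
\Big(G_{\rm q},\ Y,\ a_1\mathcal C_\beta G_{\rm q}+\frac{a_1}{\sqrt{2\alpha_{\rm test}}}G_{\rm tr}+\sqrt{(a_2-a_1^2)\Delta_{\rm test}}\,G_\perp\Big)
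$$
tends to zero in probability. The last two Gaussian terms are independent of $(G_{\rm q},Y)$, and their variances add up to $V$. This proves Result 3. $\square$

## B The self-consistency equations and the solution boundary

This appendix uses only Step 1 above. Its approach follows Koriyama and Bellec (2025).

**Minimisers have $\rho>0$.** Let $X=m\xi+\nu g'$ and $W_0=-f'(X)/(\sqrt\tau\|f'(X)\|_{L^2})$. Then $\psi(m,\rho,\nu)\le\mathbb Ef(X+\rho g+\rho W_0)$, with equality at $\rho=0$. The derivative of the right side at $\rho=0$ is $-\|f'(X)\|_{L^2}/\sqrt\tau<0$, while that of the ridge term is zero. So no point with $\rho=0$ minimises $\Psi$.

**Proof of Result 1.** Let $p=(m,\rho,0)$ with $\rho>0$. Take $s$, $P=P_s(X_p)$ and $W=P-X_p=-sf'(P)$ as in Step 1. The differentiable function $\tilde p\mapsto\mathbb Ef(X_{\tilde p}+\tilde\rho W/\rho)$ lies above the convex function $\psi$ and touches it at $p$. Hence $\psi$ is differentiable at $p$, with the same gradient:
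$$
\nabla\psi(p)=-\frac1s\Big(\mathbb E[W\xi],\ \mathbb E[Wg]+\frac\rho\tau,\ 0\Big).
$$
It follows that $(m,\rho,0)$ minimises $\Psi$ if and only if, for some $s>0$, the variable $W=P_s(X_p)-X_p$ satisfies
$$
\mathbb E[Wg]=\Big(\kappa s-\frac1\tau\Big)\rho,\qquad\mathbb E[W\xi]=\kappa sm,\qquad\mathbb EW^2=\frac{\rho^2}\tau. \tag{22}
$$
Both sides of this equivalence exclude $\rho=0$; for (22), this is because $W>0$.

Now put $m=a_1\sqrt\Delta$, $\rho=\sqrt{(a_2-a_1^2)\Delta}$ and $g=(2Y-1)G_\perp$. Multiplying (3) by $2Y-1$ shows that $P=P_s(X_p)=(2Y-1)R_s$, and so $f''(P)=\sigma'(R_s)$. The equations (4) become
$$
\chi-1=\kappa s-\frac1\tau,\qquad\mathbb E[W\xi]=\kappa sm,\qquad\mathbb EP^2=(1+2\kappa s)m^2+(\chi+\kappa s)\rho^2. \tag{23}
$$
Gaussian integration by parts gives $\mathbb E[Wg]=(\chi-1)\rho$. So the first two equations of (23) imply the first two of (22), and the converse holds when $\rho>0$. Given the first two equations of (23), expanding $P=X_p+W$ yields
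$$
\mathbb EP^2=(1+2\kappa s)m^2+(\chi+\kappa s)\rho^2+\Big(\mathbb EW^2-\frac{\rho^2}\tau\Big).
$$
The third equations therefore agree as well, and (22) and (23) are equivalent. $\square$

**Proof of Result 2.** If $\lambda>0$, then $\Psi$ is coercive and strictly convex, so it has a unique minimiser. Suppose now that $\lambda=0$. Averaging over $Y$ turns (6) into
$$
\tau_c^{-1}=\min_t\mathbb E(t\xi+g)_-^2 .
$$
The minimum is attained because $\xi$ takes both signs. The choice $t=0$ shows that $\tau_c\ge2$.

*No minimiser for $\tau\le\tau_c$.* Choose $t$ with $\mathbb E(t\xi+g)_-^2\le1/\tau$. Given any $p$ and its optimal $W$, add $(t,1,0)$ to $p$ and add $(t\xi+g)_-$ to $W$. The constraint in (5) still holds, and $X_p+W$ increases by $(t\xi+g)_+$. Since $f$ is strictly decreasing, $\psi$ strictly decreases.

*Existence for $\tau>\tau_c$.* Since $f(t)\ge t_-$,
$$
\psi(m,\rho,0)\ge\min_{\|W\|_{L^2}\le\rho/\sqrt\tau}\mathbb E(m\xi+\rho g+W)_- .
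$$
This minimum is attained by weak compactness. It is continuous and positively homogeneous in $(m,\rho)$, and it vanishes only if $\mathbb E(m\xi+\rho g)_-^2\le\rho^2/\tau$. For $\tau>\tau_c$, that forces $m=\rho=0$. Hence $\psi(m,\rho,0)$ is coercive, and its minimiser also minimises $\psi$.

*Uniqueness for $\tau>\tau_c$.* Let $p$ and $\tilde p$ be minimisers, with optimal $W$ and $\tilde W$ from Step 1. The average of the two pairs is feasible in (5), so strict convexity of $f$ forces $X_p+W=X_{\tilde p}+\tilde W=:P$. Both $W$ and $\tilde W$ are positive multiples of $-f'(P)$. Therefore
$$
\|p-\tilde p\|=\|X_p-X_{\tilde p}\|_{L^2}=\|W-\tilde W\|_{L^2}=\frac{|\rho-\tilde\rho|}{\sqrt\tau}.
$$
Since $\tau>1$, we conclude that $p=\tilde p$.

Whenever the minimiser is unique, evenness in $\nu$ gives it the form $(m_*,\rho_*,0)$, and we showed above that $\rho_*>0$. $\square$
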